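# Pairwise Entropy Approximations on Attractive Models: NP-Hardness for Non-uniform Counting Numbers, and a Tight Accuracy Exponent under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

For attractive binary pairwise models, Weller (2015) showed that free energy approximations with general counting numbers can be minimized to within $\epsilon$ in time growing as $\epsilon^{-3}$. We show that, under the strong exponential time hypothesis (SETH), the best possible exponent is exactly $1/2$, for positive edge counting numbers and with the other parameters polynomially bounded. We also show that it is NP-hard to compute the minimum to a given number of bits, or to tell whether an optimal pseudomarginal is near 0 or near 1. The lower bounds hold with all singleton counting numbers equal to 1 and non-uniform edge counting numbers in $(0,1]$. They do not cover the Bethe approximation itself.

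## 1 INTRODUCTION

Variational inference often replaces the entropy of a graphical model by a weighted sum of singleton and pairwise terms. The weights are called *counting numbers* (Yedidia et al., 2005), and particular choices give the Bethe and tree-reweighted approximations. The resulting free energy $\mathcal F_A$ need not be convex. Even so, Weller (2015) gave a fully polynomial-time approximation scheme (FPTAS) for $\log Z_A=-\min\mathcal F_A$ on attractive binary pairwise models. With $n$ variables, $m$ edges and edge weights at most $W$, it takes time $O((nmW/\epsilon)^3)$.

This leaves open whether the cost can be made polynomial in $\log(1/\epsilon)$, and if not, which power of $1/\epsilon$ is needed. It also leaves open whether the minimizing pseudomarginals can be approximated, since a nearly optimal point may be far from the optimum.

We address all three questions. In §3 we encode satisfiability in a submodular quadratic program, and in §4 we realize that program as the free energy of an attractive model. In §5 we give an algorithm that meets the resulting lower bound.

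### 1.1 RELATED WORK

**Context.** Mesh methods for the Bethe free energy were developed by Korč et al. (2012) and Weller and Jebara (2013, 2014), then extended to general counting numbers by Weller (2015). Solving the same cut problem with almost-linear-time maximum flow (Chen et al., 2022) lowers the exponent of $1/\epsilon$ to $2+o(1)$. General methods for continuous submodular minimization are also polynomial in $1/\epsilon$ (Bach, 2019; Axelrod et al., 2020). Koehler (2019) achieved time polynomial in $\log(1/\epsilon)$ for the Bethe approximation of attractive models whose Ising fields all have one sign.

We know of no earlier hardness result for minimizing these free energies on attractive models. The mean-field hardness of Jain et al. (2018) uses repulsive edges. The lower bounds of Zhang and Wang (2026) for submodular quadratic programs concern particular relaxations. Closest in spirit is Klimm et al. (2026), who show that a contract design problem built from cuts and quadratic costs is NP-hard although it has an FPTAS. Sources of individual techniques are credited where they are used.

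**Contributions.** Consider attractive models with singleton counting numbers 1, edge counting numbers in $(0,1]$ and potentials bounded by $n$.

- Estimating $\log Z_A$ is NP-hard when $\epsilon$ is given in binary, and SETH excludes every exponent below $1/2$ (Theorem 4).
- Optimal pseudomarginals are NP-hard to approximate even to constant accuracy (Theorem 5).
- Exponent $1/2$ is attained (Theorem 11). This extends to all positive edge counting numbers, with polynomially bounded potentials and singleton counting numbers.

The hard instances have some exponentially small edge counting numbers. The polynomial factor in our algorithm is large, and we have not optimized it.

## 2 PRELIMINARIES

We follow the notation of Weller (2015). A model on a graph $(\mathcal V,\mathcal E)$ has energy $-\sum_i\theta_ix_i-\sum_{(i,j)}W_{ij}x_ix_j$ for $x\in\{0,1\}^n$. It is *attractive* if all $W_{ij}\ge0$. Write $S$ for the binary entropy, $\sigma(u)=1/(1+e^{-u})$ and $u_+=\max(u,0)$. Unmarked norms are maximum norms.

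### 2.1 COUNTING NUMBERS AND SUBMODULARITY

Let $I(p,q,\xi)$ be the mutual information of two bits with means $p,q$ that are both 1 with probability $\xi$. For counting numbers $c_i$ and $\rho_{ij}\ge0$, minimizing out the pairwise pseudomarginals gives
$$\mathcal F_A(q)=-\sum_i\big(\theta_iq_i+c_iS(q_i)\big)+\sum_{(i,j)}\psi_{W_{ij},\rho_{ij}}(q_i,q_j),$$
$$\psi_{W,\rho}(p,q)=\min_\xi\,[-W\xi+\rho I(p,q,\xi)].$$
Let $F^*=\min_{[0,1]^n}\mathcal F_A=-\log Z_A$. For $\rho>0$ and $p,q\in(0,1)$, the minimizer $\xi^*(p,q;w)$ is the unique coupling with log odds ratio $w=W/\rho$. It solves
$$\xi-pq=(e^w-1)(p-\xi)(q-\xi)\tag{1}$$
(Weller, 2015, §3.1), and is analytic in $(p,q,w)$ by the implicit function theorem.

For $W\ge0$ and $\rho=0$ we have $\psi=-W\min(p,q)$. Such an edge, with $\theta_i$ lowered by $W$, contributes $W(q_i-q_j)_+$. We call this a *hinge* of weight $W$.

A function $R$ of two real variables is *submodular* if $R(s,t)+R(s',t')\le R(s,t')+R(s',t)$ whenever $s\le s'$ and $t\le t'$.

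### 2.2 COMPUTATIONAL CONVENTIONS

Inputs are rational, with $0<\epsilon\le1$. Let $\ell$ be their total bit length, including $\epsilon$, and let $B=\max\{1,|\theta_i|,W_{ij},|c_i|\}$. An instance is *standard* if it is attractive, all $c_i=1$, all $\rho_{ij}\in(0,1]$, and $B\le n$.

SETH states that for every $\tau>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\tau)N})$ (Impagliazzo and Paturi, 2001).

**Lemma 1.** *Take an attractive model with polynomial-time computable parameters, all $c_i\le1$ and all $\rho_{ij}\in[0,1]$. In time $\mathrm{poly}(n,B,\log(1/\epsilon))$ we can build a standard instance on a superset of its variables whose free energy, minimized over the new variables, is everywhere within $\epsilon$ of the original plus a known constant. Proof in Appendix.*

## 3 A HARD SUBMODULAR QUADRATIC PROGRAM

Fix a CNF formula with $N\ge2$ variables and $M\ge1$ clauses, no clause mentioning a variable twice. We use a chain of absolute values, as in the cube of Klee and Minty (1972) and its exponential shadow (Gärtner et al., 2013). Related ways of hiding a hard problem along one parameter appear in Pardalos and Vavasis (1991) and Disser and Skutella (2015). Here the chain must be submodular and must lose only a polynomial factor in scale.

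### 3.1 ENCODING THE FORMULA

Put
$$\gamma=1-\tfrac1N,\qquad\delta=2^{-N-2},\qquad\beta_k=\delta(2/\gamma)^{N-k},\qquad\eta=\tfrac1{2MN^2}.$$
Since $\gamma^{-N}\le4$, we have $\beta_0\le1$.

Let $z$ consist of real variables $s_k,r_k$ for $1\le k\le N$ and $y_C$ for each clause $C$, subject to $r_k\ge|s_k|$ and $y_C\ge0$. Let $L_C=\sum_{k\in C}(r_k\pm s_k)$, with the plus sign for positive literals. Define
$$P(z)=\sum_{k=1}^N(r_k^2-s_k^2)+(N+1)\sum_{k=1}^{N-1}(s_{k+1}-\gamma r_k+\beta_k)^2+\sum_C\big(y_C-\eta(L_C-\delta)\big)^2.$$
Every summand is nonnegative on the feasible set.

**Satisfiable formulas.** Fix a satisfying assignment. Set $r_N=\delta$ and work downward, taking $s_k=r_k$ if variable $k$ is true, $s_k=-r_k$ if it is false, and $r_k=(\beta_k+s_{k+1})/\gamma$ for $k<N$. Induction gives $\delta\le r_k\le\beta_{k-1}-\delta$.

Every clause has $2\delta\le L_C\le2N$, so $y_C=\eta(L_C-\delta)$ lies in $[0,1]$. Thus $P(z)=0$ at a feasible point with $\|z\|\le1$.

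**Unsatisfiable formulas.** Given feasible $z$, declare variable $k$ true iff $s_k>0$. Some clause $C$ is false, and for it $L_C=\sum_{k\in C}(r_k-|s_k|)$. Since $(r_k-|s_k|)^2\le r_k^2-s_k^2\le P$, we get $L_C\le N\sqrt P$. Since $y_C\ge0$, we also get $\eta(\delta-L_C)\le\sqrt P$. Hence $\eta\delta\le2\sqrt P$, that is,
$$P(z)\ge\Delta:=\eta^2\delta^2/4.$$

### 3.2 OBTAINING SUBMODULARITY

Write the quadratic part of $P$ as $z^TAz$ with $A$ symmetric. Call $A_{pp}-\sum_{p'\ne p}|A_{pp'}|$ the *slack* of row $p$. Slack is superadditive, and a square $(v\cdot z+\text{const})^2$ has slack $|v_p|(2|v_p|-\|v\|_1)$. The three sums in $P$ therefore contribute at least the following.

| Row | First sum | Second sum | Third sum |
|---|---|---|---|
| $r_k$ | $1$ | $-1+1/N^2$ | $-1/N^2$ |
| $s_k$, $k\ge2$ | $-1$ | $1+1/N$ | $-1/N^2$ |
| $s_1$ | $-1$ | $0$ | $-1/N^2$ |
| $y_C$ | $0$ | $0$ | $0$ |

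All slacks are nonnegative except that of $s_1$, which is at least $-2$. Let $*$ denote its index.

We now split each variable in two, a device familiar from Hochbaum et al. (1993) and Gremban (1996). Define
$$Q(a,b)=P(a-b)+\sum_{p<p'}|A_{pp'}|\,(a_p+b_p-a_{p'}-b_{p'})^2+(a_*-2b_*)^2.$$
A product of one of $a_p,b_p$ with one of $a_{p'},b_{p'}$ has coefficient $\pm2A_{pp'}-2|A_{pp'}|\le0$. The coefficient of $a_pb_p$ is $-2$ times the slack of row $p$, with a further $-4$ if $p=*$. So all cross coefficients are nonpositive.

Impose the order constraints
$$b_{r_k}\le a_{s_k}\le a_{r_k},\qquad b_{r_k}\le b_{s_k}\le a_{r_k},\qquad b_{y_C}\le a_{y_C}.$$
They make $a-b$ feasible for $P$, and always $Q(a,b)\ge P(a-b)$. Conversely, a feasible $z$ lifts to $a_p=(3s_1+z_p)/2$ and $b_p=(3s_1-z_p)/2$. This point satisfies the order constraints and has $Q=P(z)$. We have shown the following.

**Lemma 2.** *The quadratic $Q$ has $4N+2M$ variables and polynomially bounded coefficients, and its cross coefficients are nonpositive. Under the order constraints, $Q$ vanishes at a point of norm at most 2 if the formula is satisfiable. Otherwise $Q\ge\Delta=4^{-N}/\mathrm{poly}(N,M)$ at every feasible point.*

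## 4 LOWER BOUNDS FOR $\mathcal F_A$

A free energy is nearly quadratic in a small window, but shrinking the window also shrinks the gap $\Delta$. To keep the exponent sharp, we cancel Taylor terms up to an arbitrary fixed order.

### 4.1 REALIZING QUADRATICS

A *gadget* is an attractive model with positive edge counting numbers and $k\in\{1,2\}$ nonadjacent *terminals*. Its *value* at $x\in[-\frac12,\frac12]^k$ is its least free energy when the terminals have pseudomarginals $\frac12+x_l$.

Multiplying all of $\theta,W,c,\rho$ by a positive number scales the value. Identifying the terminals of two gadgets, and adding their parameters $\theta,c$ there, adds the values.

**Lemma 3.** *Fix $d\ge3$ and $p\in\{x_1^2,\,-x_1^2,\,-x_1x_2\}$. Some gadget has value $\mathrm{const}+p(x)+O(\|x\|^{d+1})$, uniformly on its domain. Its parameters and the constant are polynomial-time computable reals.*

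*Proof.* By the *jet* of a function we mean its Taylor terms of degrees $2,\dots,d$ at 0.

A *star* has one internal variable, with $c=1$ and singleton potential $\theta-\frac12\sum_lW_l$. It is joined to terminal $l$ by an edge of weight $W_l>0$ and counting number $\rho$. All these parameters are rational, and the terminals have $\theta=c=0$.

The envelope theorem gives
$$\psi_{W,\rho}(q,q')=-W\int_0^1\xi^*(q,q';uW/\rho)\,du.$$
This is analytic in $(q,q',1/\rho)$ for interior $q,q'$, including at $1/\rho=0$. By (1), it tends to $-Wqq'$ uniformly on $[0,1]^2$ as $\rho\to\infty$. In that limit the star has a unique, interior, nondegenerate minimizer, and its value is
$$-\Phi(\theta+W\cdot x),\qquad\Phi(u)=\log(1+e^u).\tag{2}$$
By uniform convergence and the implicit function theorem, for all large $\rho$ the minimizer remains unique and nondegenerate near $x=0$. The value is analytic there, and its jet converges to that of (2).

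Let $\mathcal C$ be the convex cone generated by the jets of these stars and of the bare terminals $\pm S(\frac12+x_l)$. We claim that $\overline{\mathcal C}$ contains every homogeneous polynomial of degree $j$, for $3\le j\le d$.

Use downward induction on $j$. By the inductive hypothesis we may discard the terms of (2) above degree $j$. Replace $W$ by $tW$, divide by $t^j$ and let $t\to\infty$. This gives
$$-\Phi^{(j)}(\theta)(W\cdot x)^j\in\overline{\mathcal C}.$$
The derivative $\Phi^{(j)}$ takes both signs, because $\Phi^{(j-1)}$ is nonzero and vanishes at $\pm\infty$. The powers $(W\cdot x)^j$ with positive rational $W$ span the homogeneous polynomials of degree $j$. The claim follows.

We may now discard all terms above degree 2. The bare terminals give $\pm x_l^2\in\overline{\mathcal C}$. For $k=2$, (2) gives $-(x_1+x_2)^2$ and hence $-x_1x_2$. So $\overline{\mathcal C}$ is the whole space if $k=1$, and contains every jet with nonpositive $x_1x_2$ coefficient if $k=2$.

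In either case $p$ is interior to $\overline{\mathcal C}$. A convex set in finite dimensions has the same interior as its closure, so $p\in\mathcal C$. By Carathéodory's theorem, $p$ is a positive combination of linearly independent generators. Combine the corresponding gadgets, and cancel the linear terms with singleton potentials at the terminals. The resulting value is analytic near 0 and bounded, so the remainder estimate is uniform.

Each star's Taylor coefficients are explicit functions of its minimizer at $x=0$, which is a simple root of an explicit elementary equation. The combining coefficients solve a fixed linear system of full column rank. All of these numbers are therefore polynomial-time computable. ∎

### 4.2 THE LOG-PARTITION FUNCTION

Fix $d\ge3$ and the clause width, so that $M\le\mathrm{poly}(N)$, and let $N$ be large. Put
$$\omega=2^{-\lceil3N/(d-1)\rceil},\qquad Q_\omega(x)=\omega^2Q(x/\omega).$$
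Create one terminal, with pseudomarginal $\frac12+x_i$, for each variable of $Q$. Add three kinds of terms.

1. Using Lemma 3 and singleton potentials, realize $\lambda Q_\omega$ up to a constant and an error $E(x)$. Take $\lambda=1/\mathrm{poly}(N)$ small enough that $|E(x)|\le\|x\|^{d+1}/8$, that $\lambda Q_\omega$ is 1-Lipschitz on the cube, and that all counting numbers have magnitude at most 1.
2. For each order constraint $x_i\le x_j$, add the hinge $(x_i-x_j)_+$. Call their sum $H(x)$.
3. Add two variables with pseudomarginals $\frac12+x_\pm$, each with $c=1$ and $\sigma(\theta_\pm)=\frac12\pm2\omega$. Up to constants, their singleton terms are KL divergences, which are at least $2(x_\pm\mp2\omega)^2$ by Pinsker's inequality. Add hinges $(x_i-x_+)_+$ and $(x_--x_i)_+$ for every terminal. Call the sum of these divergences and hinges $G$.

After minimizing over the gadgets' internal variables, the free energy is
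$$\kappa+\lambda Q_\omega+H+G+E$$
for a computable constant $\kappa$. Let $\Gamma=\lambda\omega^2\Delta$. Since $\omega^{d-1}\le8^{-N}$, we have $(4\omega)^{d+1}\le\Gamma/10$ for large $N$.

**Satisfiable formulas.** Scale the zero from Lemma 2 by $\omega$, and set $x_\pm=\pm2\omega$. Then $Q_\omega=H=G=0$, so $F^*\le\kappa+\Gamma/10$.

**Unsatisfiable formulas.** Given $x$, let $\hat x_i$ be the largest $x_j$ over those $j$, including $i$, that a chain of order constraints places below $i$. Then $\hat x$ is feasible and $\|\hat x-x\|\le H(x)$. Consequently
$$\lambda Q_\omega(x)+H(x)\ge\lambda Q_\omega(\hat x)\ge\Gamma.$$

Let $r=\|x\|\le\frac12$. If $r<4\omega$, then $|E|\le\Gamma/10$. Otherwise suppose, by symmetry, that $x_i=r$. Either $x_+\le3r/4$ and a hinge costs at least $r/4$, or $x_+-2\omega\ge r/4$ and a divergence costs at least $r^2/8$. In both cases $G\ge r^2/8\ge|E|$. Hence $F^*\ge\kappa+9\Gamma/10$.

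Apply Lemma 1 with $\epsilon=\Gamma/10$. In polynomial time we obtain a standard instance and a rational threshold $t$ such that
$$F^*\le t-2\epsilon\ \text{ if satisfiable},\qquad F^*\ge t+2\epsilon\ \text{ otherwise}.\tag{3}$$
Here $1/\epsilon\le2^{2N(1+3/(d-1))}\,\mathrm{poly}(N)$.

An estimate of $\log Z_A$ to within $\epsilon$ thus decides the formula. Given $\tau\in(0,\frac12)$, choose $d\ge1+3/\tau$. Then
$$\epsilon^{-(1/2-\tau)}\le2^{(1-2\tau)(1+\tau)N}\mathrm{poly}(N)=O(2^{(1-\tau)N})$$
for every fixed clause width. This proves our main result.

**Theorem 4.** *On standard instances, estimating $\log Z_A$ to within $\epsilon$ is NP-hard when $\epsilon$ is given in binary. Under SETH, it cannot be done in time $\mathrm{poly}(\ell)\,\epsilon^{-(1/2-\tau)}$ for any fixed $\tau>0$.*

### 4.3 THE OPTIMAL PSEUDOMARGINALS

The small gap in (3) can decide the position of a switch. Take the standard instance in (3), and add a variable $q_0$ with singleton potential $t$, counting number $-C$ and hinges of weight $J$:
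$$F'(q,q_0)=\mathcal F_A(q)-tq_0+CS(q_0)+J\sum_iv_i,\qquad v_i=(q_i-q_0)_+.$$
Choose $C=|t|+n(n^2+1)+1$ and $J=n^2+\lceil\log(4n/\epsilon)\rceil$. We will use $\min(q_0,1-q_0)\le S(q_0)$.

Suppose $q_0\le\frac12$. Since $B\le n$ and $I\ge0$, we have $\mathcal F_A(q)\ge-\sum_i(n^2q_i+S(q_i))$. Also $q_i\le q_0+v_i$ and $S(q_i)\le S(q_0)+S(v_i)$. The inequality $av-S(v)\ge-e^{-a}$ then gives
$$F'\ge S(q_0)-\epsilon/4.$$
If instead $q_0\ge\frac12$, then directly
$$F'\ge F^*-t+S(q_0).$$
Moreover, $F'$ takes the value 0 at the origin and attains $F^*-t$ with $q_0=1$.

By (3), every point within $\epsilon/2$ of the minimum value of $F'$ has $q_0\ge1-\epsilon$ if the formula is satisfiable, and $q_0\le\epsilon$ if not. Applying Lemma 1 with accuracy $\epsilon/4$ yields the following.

**Theorem 5.** *Given a standard instance and a variable $i$, it is NP-hard to distinguish the case that all global minimizers of $\mathcal F_A$ have $q_i\ge0.99$ from the case that they all have $q_i\le0.01$.*

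## 5 A MATCHING ALGORITHM

Now allow any attractive model with all $\rho_{ij}>0$. Two obstacles stand between the mesh method and exponent $1/2$. An edge with small $\rho_{ij}$ is nearly a hinge, so its curvature is not bounded in terms of $B$. Also, the cut graph is quadratic in the number of mesh points. We use smoothness along the diagonal only, and we never build the cut graph.

### 5.1 SMOOTHNESS ALONG THE DIAGONAL

Assume $n\ge2$ and no isolated variables, since those can be solved separately. Put $q_i=\sigma(y_i)$ and assign each singleton term to one incident edge. The free energy becomes $F(y)=\sum_e\phi_e(y_i,y_j)$ on $\mathbb R^n$. Let $D=\partial_{y_i}+\partial_{y_j}$.

The optimal pairwise marginal is proportional to $e^{ax_i+bx_j+wx_ix_j}$, where
$$y_i=a+f(b),\qquad y_j=b+f(a),\qquad f(u)=\log\frac{1+e^{w+u}}{1+e^u}.$$
Here $0\le\rho f\le W$, $\;0\le\rho f'\le W/4$ and $f'<1$. The envelope theorem gives $\partial\psi/\partial q_i=\rho(a-y_i)=-\rho f(b)$. Differentiating the two equations above gives
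$$\frac{\partial b}{\partial y_j}=\frac1{1-f'(a)f'(b)}>0,\qquad Db=\frac{1-f'(a)}{1-f'(a)f'(b)}\in[0,1],$$
and symmetrically for $a$.

The first identity recovers the submodularity shown by Weller (2015). For the second, note that
$$D\psi=-\rho f(b)\sigma'(y_i)-\rho f(a)\sigma'(y_j).$$
Since $|\sigma''|\le\sigma'\le\frac14$, we get $|D^2\psi|\le W$. Finally, a singleton term has derivative $(c_iy_i-\theta_i)\sigma'(y_i)$, and $\sigma'(y)\le e^{-|y|}$. These observations give bounds that do not depend on $\rho$.

**Lemma 6.** *Each $\phi_e$ is submodular, with $|\phi_e|\le5B$, $\;|D^2\phi_e|\le5B$ and $|\partial_{y_i}\phi_e|\le B(2+|y_i|)e^{-|y_i|}$.*

### 5.2 RAISING A LOWER BOUND

Choose parameters in the following order, with sufficiently large constants in $T$ and $L$, both of which are integers:
$$\nu_0=\frac\epsilon{1000m},\qquad T=\Theta\Big(mn\log\frac B{\nu_0}\Big),\qquad L=\Theta\Big(\log\frac{TB}{\nu_0}\Big),$$
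$$\frac1h=\Big\lceil\sqrt{5000Bm(T+1)/\nu_0}\,\Big\rceil,\qquad g=\frac h{4n}.$$

Let $\mathcal K$ average a function over a common shift $\tau$ of all its arguments, with Laplace density $e^{-|\tau|/h}/(2h)$. For $k\le T+1$, Lemma 6 gives
$$|\mathcal K^k\phi_e-\phi_e|\le5Bh^2k\le\nu_0/(1000m).\tag{4}$$
The total shift in $\mathcal K^k$ has $\mathbb Ee^{\pm\tau}=(1-h^2)^{-k}\le2$, so
$$\Pr(|\tau|\ge r)\le4e^{-r}.\tag{5}$$
If $R$ is the image under $\mathcal K$ of a nonnegative function, comparing densities gives
$$\tfrac12R(s,t)\le R(s+\tau,t+\tau)\le2R(s,t)\qquad\text{for }|\tau|\le h/2.\tag{6}$$

We maintain nonnegative submodular *residuals* $R_e$ satisfying (6). Each equals $\mathcal K^k\phi_e$ minus two univariate functions, called *messages*. The main subroutine is the following, proved in §5.4.

**Lemma 7 (sweep).** *At any stage of Algorithm 1 with at most $T$ updates made, in time $\mathrm{poly}(\ell)/h$ we can find one of the following:*

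*(i) a point $y$ with $R_e(y_i,y_j)\le109\nu$ for all $e$;*

*(ii) functions $\chi_e\le52nR_e/\nu$ with $\sum_e\chi_e=\mathbf 1[y_a\ge-L]-\mathbf 1[y_{a'}\ge L]$ for some variables $a,a'$. Each $\chi_e$ is a sum of two univariate piecewise linear functions, with $\mathrm{poly}(\ell)/h$ pieces, that are constant on each side of $[-L-1,L+1]$.*

> **Algorithm 1** Scaling method for an $\epsilon$-approximate global minimum.
>
> **Input:** $\epsilon$ and an attractive model with all $\rho_{ij}>0$.
> **Output:** $q$ with $\mathcal F_A(q)\le F^*+\epsilon$.
>
> 1. Set $R_e=\mathcal K(\phi_e+5B)$, $\;\beta=-5Bm$ and $\nu=B$.
> 2. Run the sweep.
> 3. In case (ii), *update* $R_e\leftarrow\mathcal K(R_e-\frac\nu{52n}\chi_e)$ and $\beta\leftarrow\beta+\frac\nu{52n}$, then go to 2.
> 4. In case (i), return $q=\sigma(y)$ if $\nu<2\nu_0$. Otherwise halve $\nu$ and go to 2.

The sweep is a relative of the augmenting DAG and virtual arc consistency methods (Werner, 2007; Cooper et al., 2010). Storing multi-label flows compactly as messages appears in Ajanthan et al. (2016). Using Monge row minima to search for augmenting paths appears in Kolmogorov (2012).

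### 5.3 WITNESSES AND ARCS

For an ordered pair of neighbors $(i,j)$, write $R(s,t)$ for their residual at $y_i=s$, $y_j=t$. Define
$$u_{ij}(s)=\inf_tR(s,t),\qquad U_{ij}(s,t)=\inf_{s'\le s,\ t'\ge t}R(s',t').$$
Both lie between 0 and $R$, and both inherit (6). The function $U_{ij}$ is nonincreasing in $s$ and nondecreasing in $t$. It is also submodular, as one sees by taking the coordinatewise minimum and maximum of two near-minimizers.

**Lemma 8.** *Given $(s,t)$ and any two "witnesses" $(s,t_1)$ and $(s_1,t)$, let $v=R(s,t_1)+R(s_1,t)$. If $t_1\le t$ and $s_1\ge s$, then $U_{ij}(s,t)\ge R(s,t)-v$. Otherwise $U_{ij}(s,t)\le v$. In all cases,*
$$R(s,t)\le v+\max\{U_{ij}(s,t),U_{ji}(t,s)\}.$$

*Proof.* In the first case, let $s'\le s$ and $t'\ge t$. Submodularity and $R\ge0$ give
$$R(s',t')\ge R(s',t)-R(s_1,t)\ge R(s,t)-R(s,t_1)-R(s_1,t).$$
In the second case, a witness lies in the quadrant defining $U_{ij}(s,t)$.

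The last claim follows if the first case holds in either orientation. If it holds in neither, then $(s,t)$ is the coordinatewise minimum or maximum of the witnesses, so $R(s,t)\le v$. ∎

An *arc* $(s,t)$ on $(i,j)$ is the function $\mathbf 1[y_j\ge t]-\mathbf 1[y_i\ge s]$. It is *supported* by an interval $[s^-,s^+]$ containing $s$ if
$$U_{ij}(s,t)\ge\nu\qquad\text{and}\qquad U_{ij}(s^-,t)-U_{ij}(s^+,t)\ge\nu.$$

**Lemma 9.** *Take a finite measure on supported arcs on $(i,j)$. Suppose that for each real number, the arcs whose intervals contain it have mass at most $\alpha$. Then the integral of the arcs is at most $2\alpha\,U_{ij}(y_i,y_j)/\nu$.*

*Proof.* Write $U=U_{ij}$. Only arcs with $t\le y_j$ and $s>y_i$ are positive at $y$. If any exists, then $U(y_i,y_j)\ge\nu$.

Those with $s^-\le y_i$ have $y_i$ in their interval, so their mass is at most $\alpha\le\alpha U(y_i,y_j)/\nu$.

For the others, submodularity gives $U(s^-,y_j)-U(s^+,y_j)\ge\nu$. The nonincreasing function $U(\cdot,y_j)$ falls by at most $U(y_i,y_j)$ on $[y_i,\infty)$, and each part of this fall is counted with mass at most $\alpha$. So their mass is also at most $\alpha U(y_i,y_j)/\nu$. ∎

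**Lemma 10.** *The residuals are $O(BT/h)$-Lipschitz. After $\mathrm{poly}(\ell)/h$ preprocessing, each can be evaluated to within $\nu/40$ in time $\mathrm{poly}(\ell)$. The preprocessing also finds, for every $(i,j)$ and every grid point $s\in g\mathbb Z\cap[-L,L]$, a witness with $R(s,t_1)\le u_{ij}(s)+\nu/40$. Proof in Appendix.*

### 5.4 THE SWEEP

Call a grid point $s$ *blocked* for $i$ if, for some neighbor $j$, the computed value of its witness is at least $\nu/5$. In that case (6) gives
$$u_{ij}\ge\nu/20\quad\text{on the cell }[s,s+g).\tag{7}$$

If $s$ is unblocked, its witnesses have value at most $9\nu/40$. Shifting them diagonally gives witnesses of value at most $9\nu/20$ for every point within $h/2$ of $s$. Suppose both arguments are within $h/2$ of unblocked points. Then Lemma 8 lets us compute an estimate $\tilde U_{ij}$ within $\nu$ of $U_{ij}$, and shows that
$$R\le\nu+\max(U_{ij},U_{ji}).\tag{8}$$

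Start at $x=(-L,\dots,-L)$. Repeatedly apply the first applicable rule below, stopping as soon as some coordinate reaches $L$.

Each move of a coordinate $i$ comes with a *certificate*. This is a collection of univariate functions, each assigned to an edge at its variable, whose sum is
$$\mathbf 1[y_j\ge x_j^{\rm old}]-\mathbf 1[y_i\ge x_i^{\rm new}]\tag{9}$$
for some $j$, possibly equal to $i$.

**Rule 1: some $x_i$ is blocked.** Increase it by $g$. The certificate is the indicator of the blocked cell, assigned to an edge that blocks it.

**Rule 2: some $\tilde U_{ij}(x_i+g,x_j)\ge5\nu$.** Increase $x_i$ by $g$, and keep doing so while $x_i$ is blocked or $\tilde U_{ij}(x_i+g,x_j)\ge2\nu$.

Let $s$ be the last value $x_i+g$ that passed either test on $\tilde U_{ij}$. The certificate is the arc $(s,x_j)$ together with the cells between $s$ and $x_i^{\rm new}$, all of which are blocked.

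The arc is supported by $[x_i^{\rm old}+g,\,x_i^{\rm new}+g]$. Indeed, $U_{ij}(\cdot,x_j)$ is at least $4\nu$ at the left end, at least $\nu$ at $s$, and at most $3\nu$ at the right end. If the sweep ends during this move, take the right end sufficiently large instead. This works because $U_{ij}(\cdot,x_j)$ tends to $u_{ji}(x_j)<\nu$.

**Rule 3: otherwise.** Now $U_{ij}(x_i+g,x_j)<6\nu$ for all $(i,j)$.

If $\tilde U_{ij}(x_i-ng,x_j)<52\nu$, put $d_{ij}=-ng$. If not, use bisection and the Lipschitz bound to find $d_{ij}<d'_{ij}$ in $[-ng,g]$ with
$$U_{ij}(x_i+d_{ij},x_j)\in[50\nu,54\nu],\qquad U_{ij}(x_i+d'_{ij},x_j)\in[8\nu,12\nu].$$
Give the directed edge $j\to i$ length $d_{ij}$, and run Bellman–Ford.

*If no cycle has positive length,* longest paths give $z_i\in[0,ng]$ with $z_i\ge z_j+d_{ij}$ for all $(i,j)$. By monotonicity and (6),
$$U_{ij}(x_i+z_i,x_j+z_j)\le U_{ij}(x_i+d_{ij}+z_j,x_j+z_j)\le108\nu.$$
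By (8), the point $y=x+z$ satisfies (i), and we return it.

*Otherwise,* take a simple cycle of positive length and increase each of its coordinates by $g$. No edge of the cycle has $d_{ij}=-ng$, so $d'$ is defined on all of them. Its total $d'$-length $p$ lies in $(0,ng]$, and $p\ge d'_{ij}-d_{ij}$ on each of its edges.

To certify the move of a vertex $i_0$, list the cycle as $i_0\to i_1\to\dots\to i_k=i_0$. Let $0=p_0,p_1,\dots,p_k=p$ be the partial $d'$-lengths. Since each $d'\le g$ and $p>0$, all $|p_l|\le ng$. With $x$ denoting the old position, take the arcs
$$(x_{i_l}+p_l+\tau,\ x_{i_{l-1}}+p_{l-1}+\tau)\quad\text{on }(i_l,i_{l-1}),$$
for $1\le l\le k$ and $\tau\in[-p,g]$, with measure $d\tau/p$.

Each such arc $(s,t)$ is a diagonal shift of $(x_i+d'_{ij},x_j)$ by at most $2ng=h/2$. By (6),
$$4\nu\le U_{ij}(s,t)\le24\nu,\qquad U_{ij}(s-d'_{ij}+d_{ij},t)\ge25\nu.$$
So the arc is supported by an interval of length at most $p$, lying within $3ng$ of $x_i$. On each directed edge, these intervals cover any point with mass at most 1.

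The arcs telescope to
$$\frac1p\int_{-p}^g\mathbf 1[\tau\le y_{i_0}-x_{i_0}<\tau+p]\,d\tau\ \ge\ \mathbf 1[0\le y_{i_0}-x_{i_0}<g].$$
Subtract the nonnegative excess on any edge at $i_0$. This gives (9) with $i=j=i_0$.

**Completing the proof of Lemma 7.** There are at most $2nL/g$ increments, each taking polynomial time. Suppose some coordinate reaches $L$. Every position $x_j^{\rm old}$ in (9) is either $-L$ or the result of an earlier move. Trace these moves backward from the last one and add their certificates. The sum telescopes as required in (ii). Let $\chi_e$ be the part assigned to $e$. It consists of steps and ramps, so it has the stated form.

Fix $(i,j)$. Blocked cells are disjoint, so by (7) they contribute at most $20R_e/\nu$. The intervals from Rule 2 meet only at endpoints. Each use of Rule 3 on $(i,j)$ advances $x_i$ by $g$, so at most $6n+1$ uses cover any one point. Lemma 9 therefore applies with $\alpha=6n+3\le8n$. Adding the two orientations gives
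$$\chi_e\le2(20+16n)R_e/\nu\le52nR_e/\nu.\qquad∎$$

### 5.5 ACCURACY AND RUNNING TIME

By Lemma 6, some $y^*\in[-L/2,L/2]^n$ has $F(y^*)\le F^*+\nu_0$. After $k\le T$ updates,
$$\sum_eR_e=\mathcal K^{k+1}F-b,$$
where $b$ is $-5Bm$ plus the weighted and smoothed indicator differences from (ii).

Each difference is at most 1, so $b\le\beta$ everywhere. Each equals 1 on $[-L,L)^n$, and the weights total at most $TB$. Hence (5) and the choice of $L$ give $b(y^*)\ge\beta-\nu_0$. Using (4) and $R_e\ge0$, we obtain
$$\beta\le F^*+3\nu_0\ \text{ always},\qquad F(y)\le\beta+110m\nu\ \text{ in case (i)}.$$

It follows that $F^*-\beta\le220m\nu$ whenever a new value of $\nu$ is first used, including at the start. Each update raises $\beta$ by $\nu/(52n)$, so there are $O(mn)$ updates for each value of $\nu$. Their total therefore stays below $T$. The point returned has
$$F(y)\le F^*+(220m+3)\nu_0\le F^*+\epsilon/2,$$
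which leaves room to round $\sigma(y)$. Since $1/h=\mathrm{poly}(\ell)\sqrt{B/\epsilon}$, we have the following.

**Theorem 11.** *For any attractive binary pairwise model with arbitrary $c_i$ and all $\rho_{ij}>0$, a point $q$ with $\mathcal F_A(q)\le-\log Z_A+\epsilon$ can be found deterministically in time $\mathrm{poly}(\ell)\sqrt{B/\epsilon}$. By Theorem 4, under SETH the exponent of $1/\epsilon$ cannot be lowered, even on standard instances.*

## 6 CONCLUSION

For attractive models with general positive edge counting numbers, the accuracy exponent can be reduced from 3 to $1/2$, and under SETH no further. Unless P = NP, the tractability of the optimal value does not extend to the optimal pseudomarginals.

Our reduction uses edges with tiny counting numbers to impose order constraints. It says nothing about the Bethe approximation, or about edge counting numbers bounded away from zero. We have also not determined the best joint dependence on $\epsilon$ and the size of the model.

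## APPENDIX

**Proof of Lemma 1.** The free energy is 1-Lipschitz in each parameter. We may therefore round all parameters to rationals, with $W_{ij}\ge0$, $c_i\le1$ and $\rho_{ij}\in(0,1]$, at a total cost of at most $\epsilon/2$.

To reset $c_i$ to 1, we must add $(1-c_i)S(q_i)$ by other means. Attach a triangle $\{i,u,v\}$, where $u,v$ are new variables with $c=1$. Give its three edges counting number $\rho\in[\frac23,1]$ and the attractive energy $J\,\mathbf 1[X_a\ne X_b]$.

Write $S_a=S(q_a)$, and let $e_{ab}$ be the probability of disagreement on an edge. The triangle contributes
$$J\sum e_{ab}+\rho\sum I_{ab}-S_u-S_v.$$
Making the three variables equal gives $(3\rho-2)S_i$.

Conversely, Fano's inequality gives $I_{ab}\ge S_a-S(e_{ab})$ and $|S_a-S_b|\le S(e_{ab})$. So the contribution is always at least
$$(3\rho-2)S_i+\sum\big(Je_{ab}-3S(e_{ab})\big)\ \ge\ (3\rho-2)S_i-9e^{-J/3}.$$
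The factor $3\rho-2$ ranges over $[0,1]$. Hence $\lceil1-c_i\rceil$ triangles suffice at $i$, and $J=O(\log(2nB/\epsilon))$ makes their total error at most $\epsilon/2$.

Finally, add isolated variables with $\theta=0$ and $c=1$ until $B\le n$. Each contributes $-\log2$. ∎

**Proof of Lemma 10.**

*Size.* Both before and after each smoothing, the residuals are nonnegative and their sum is $O(BT)$. Since $|\phi_e|\le5B$, every message, and every increment to a message, has oscillation $O(BT)$. After convolution with the Laplace density, the messages are therefore $O(BT/h)$-Lipschitz. By Lemma 6, so are the residuals.

By (5), Lemma 6 and the choice of $L$, clamping an argument to $[-2L,2L]$ changes $\phi_e$ and the messages by at most $\nu_0/1000$ in total. By (4), we may also replace $\mathcal K^k\phi_e$ by $\phi_e$, with error at most $\nu_0/1000$.

*Evaluation.* Apart from a constant, a message is a sum of at most $T$ piecewise linear functions, each convolved with at most $T$ Laplace densities. Convolution creates no new breakpoints, so there are $\mathrm{poly}(\ell)/h$ in all. Between breakpoints the message has the form
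$$p_0(t)+p_+(t)e^{t/h}+p_-(t)e^{-t/h},$$
with polynomials of degree $O(T)$.

Subdivide $[-2L,2L]$ so that all pieces have length at most $h$, and use local coordinates on each piece. A convolution then takes one forward and one backward pass over the pieces. Working with $\mathrm{poly}(\ell)$ bits and taking Taylor expansions gives polynomial approximations of degree $\mathrm{poly}(\ell)$, to any required accuracy $2^{-\mathrm{poly}(\ell)}$. The function $\phi_e$ is evaluated using (1).

*Witnesses.* Form a matrix whose rows are the grid points $s$ and whose columns are these pieces. Each entry is the minimum, over $t$ in the piece, of $\phi_e(s,t)$ minus the messages. This matrix is submodular, that is, Monge.

Use the usual divide and conquer for row minima (see Aggarwal et al., 1987): scan the middle row, and split the columns at its minimum. This reads $\mathrm{poly}(\ell)/h$ entries. If entries are known to within $\zeta$, the Monge inequality shows that each level of recursion loses at most $2\zeta$. So $\zeta=\nu_0/\mathrm{poly}(\ell)$ suffices.

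Each entry is a minimization over two variables, $t$ and $\xi$. Replace $\sigma(t)$ and the message by polynomial approximations on the piece. Replace each of the $O(1)$ terms $z\log z$ by zero for exponentially small $z$, and by a Taylor polynomial on each remaining dyadic interval. This leaves $\mathrm{poly}(\ell)$ polynomial optimization problems in two variables, each of degree and bit length $\mathrm{poly}(\ell)$.

Feasibility of polynomial inequalities in a fixed number of variables can be decided in time polynomial in their number, degree and bit length (Renegar, 1992). Bisection therefore gives each entry, and a near-minimizing $t$, in polynomial time. The errors above total less than $\nu_0/40\le\nu/40$. ∎
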